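\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Cid}[1]{\C_{\rm ID}(#1)}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clconv}{\overline{\operatorname{conv}}}
\newcommand{\inter}{\operatorname{int}}

\title{A Short Proof of the Separation Theorem for\\
Improving Direction Intersection Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
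We consider the theorem of Battista and Ralphs that links the $k$-opt
relaxation of a mixed integer bilevel linear optimization problem to the
intersection cuts obtained from improving directions of 1-norm at most $k$.
We give a short, self-contained proof. The cone that generates the cut is
written down from one separating inequality, and a bound on one step length
shows that the cut is valid. This construction uses no polyhedral theory,
boundedness or integrality, so it also covers followers with continuous
variables. The original statement is false without two corrections, as we show
by example. Points in the closed convex hull of the relaxation cannot be
separated, and the claim that \emph{every} cut is valid needs a condition on
the direction. That condition always holds for an integer follower with an
integer constraint matrix.
\end{abstract}

\section{Introduction}

In a \emph{mixed integer bilevel linear optimization problem} (MIBLP), a leader
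fixes some of the variables, and a follower fixes the others by solving a mixed
integer linear problem that depends on the leader's choice. Branch-and-cut
methods drop the requirement that the follower respond optimally and then
recover it with valid inequalities. It is natural to ask how much of this
requirement a given class of inequalities can recover.

\citet{BatRal25} address this question for intersection cuts derived from
improving directions. Their main theorem says, roughly, that directions of
1-norm at most $k$ enforce local optimality within radius $k$, and nothing
more. In this paper, we give a simpler proof of that result.

\subsection{Definitions and Notation}

We keep most of the notation of \citet{BatRal25}. The leader chooses
$x \in X = \Z_+^{r_1} \times \R_+^{n_1-r_1}$ and the follower chooses
$y \in Y = \Z_+^{r_2} \times \R_+^{n_2-r_2}$, where $n_1, n_2 \geq 1$. We write
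$z = (x,y)$ and $n = n_1+n_2$, so that $z_1 = x_1$ and $z_n = y_{n_2}$. The
constraints of the two players, given by rational data, define
\[
\P_i(x) = \{y \in \R_+^{n_2} \mid A^i x + G^i y \geq b^i\}, \qquad i = 1,2.
\]
The follower minimizes $d^2y$ over $\P_2(x) \cap Y$. Ignoring this objective
gives the relaxation
\[
\S = \{(x,y) \in X \times Y \mid y \in \P_1(x) \cap \P_2(x)\},
\]
which we take to be nonempty, since otherwise there is nothing to prove. The
leader minimizes a linear function over the \emph{bilevel feasible region}
\[
\F = \{(x,y) \in \S \mid d^2y \leq d^2\bar y
      \text{ for all } \bar y \in \P_2(x) \cap Y\}.
\]
The closed convex hull is denoted by $\clconv$. The following assumptions are
among those made by Battista and Ralphs. The first two are used only in
Corollary~\ref{cor:hull}.

\begin{assumption}\label{as:bounded}
The linear relaxation of $\S$ is bounded.
\end{assumption}
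\begin{assumption}\label{as:linking}
The \emph{linking variables}, those $x_j$ with a nonzero column in $A^2$, are
integer.
\end{assumption}
\begin{assumption}\label{as:slack}
The vector $A^2x+G^2y-b^2$ is integer at every point of $\S$.
\end{assumption}

\subsection{Improving Directions}

We collect the follower's slacks in the affine map
\[
\sigma(x,y) = (A^2x+G^2y-b^2,\; y),
\]
so that $y \in \P_2(x)$ means $\sigma(x,y) \geq 0$.

\begin{definition}
An \emph{improving direction} (ID) is a vector
$w \in \Z^{r_2} \times \R^{n_2-r_2}$ with $d^2w<0$. It is \emph{feasible} at
$(x,y)$ if $\sigma(x,y+w) \geq 0$. It is \emph{regular} if $G^2w$ is integer
and $w_i \geq 0$ for all $i>r_2$. The set of IDs with $\|w\|_1 \leq k$ is
denoted by $\W^k$.
\end{definition}

We say that the follower is \emph{pure integer} if $r_2=n_2$ and $G^2$ is an
integer matrix (the latter can be arranged by scaling the constraints). In that
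case, every ID is regular.

\subsection{Valid Inequalities}

An inequality is \emph{valid} for a set if all points of the set satisfy it.
Let $s_1,\dots,s_n$ be affine functions on $\R^n$ whose only common zero is
$\hat z$. They form a coordinate system: there is a basis $v^1,\dots,v^n$ with
$z = \hat z+\sum_j s_j(z)v^j$ for all $z$. The set
$\V = \{z \mid s_1(z),\dots,s_n(z) \geq 0\}$ is a \emph{simplicial cone} with
vertex $\hat z$ and generators $v^j$.

\begin{definition}[\citealp{Bal71}]
Let $\C$ be a closed convex set with $\hat z \in \inter(\C)$. The
\emph{intersection cut} (IC) generated by $\V$ and $\C$ is
\begin{equation}\label{eq:ic}\tag{IC}
\sum_{j=1}^n \frac{s_j(z)}{\lambda_j} \geq 1,
\qquad \text{where }
\lambda_j = \sup\{t \geq 0 \mid \hat z+tv^j \in \C\} \in (0,\infty]
\end{equation}
and $1/\infty=0$.
\end{definition}

The cut is tight wherever an extreme ray of $\V$ leaves $\C$. The vertex
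$\hat z$ always violates it, since the left-hand side vanishes there.

\subsection{Contribution}

Let $\F(k)$ be the set of points of $\S$ at which the follower's response is
optimal within radius $k$, and call the ICs obtained from directions in $\W^k$
\emph{$k$-IDICs}. Precise definitions are given below. Theorem~6 of
\citet{BatRal25} makes two claims:
\begin{itemize}
\item[(A)] no $k$-IDIC cuts off a point of $\F(k)$; and
\item[(B)] each point of $\S \setminus \F(k)$ is cut off by some $k$-IDIC.
\end{itemize}
Theirs is the only proof we know. To cut off $\hat z$, it treats
$\conv(\F(k) \cup \{\hat z\})$ as a polyhedron with vertex $\hat z$, passes to
an inequality description, and extracts a basis of binding inequalities.
Validity of the cut then rests on (A), and thus on integrality and the general
theory of ICs.

We replace these steps by one formula for the cone,
equation~\eqref{eq:cone}. For this cone, the first term of~\eqref{eq:ic} is
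already at least $1$ on $\F(k)$, so separation no longer depends on (A) or on
any polyhedral structure. The only outside fact in the proof is that a
hyperplane strictly separates a closed convex set from a point not in it.

Neither claim is true exactly as written, and Theorem~\ref{thm:main} corrects
them as follows.
\begin{itemize}
\item A point of $\S \setminus \F(k)$ may lie in $\clconv(\F(k))$, where no
valid inequality can reach it. Battista and Ralphs observe this in their
Example~7, but their theorem does not exclude it. We prove (B), with a valid
cut, for every other point of $\S \setminus \F(k)$ and for every MIBLP.
\item Claim (A) can fail when the follower has continuous variables. We prove it
for regular directions, and hence in full for pure integer followers.
\end{itemize}

The $k$-opt hierarchy was introduced for binary followers by \citet{ShiProRal22}
and extended by \citet{BatRal25}. The convex sets attached to IDs are due to
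\citet{WanXu17} and \citet{Fis17,Fis18}. Our proof of (A) is the rounding
argument of Fischetti et al.\ followed by the validity argument of
\citet{Bal71}, and we claim no novelty for it. The new part is the proof of (B).
The closest result in spirit that we know is that of \citet{ConCorZam10}, who
realize each nontrivial facet of a corner polyhedron as an IC. They fix the cone
and choose the convex set, whereas we fix the set and choose the cone. For
nonlinear integer bilevel problems, \citet{Tan26} and \citet{Bla26} separate
bilevel infeasible extreme points of the current relaxation by disjunctive cuts.

\subsection{Outline}

Section~\ref{sec:kopt} recalls the $k$-opt hierarchy. Section~\ref{sec:valid}
proves the theorem and then shows that the corrections are needed.
Section~\ref{sec:conclusions} concludes.

\section{The $k$-opt Hierarchy}\label{sec:kopt}

For $k \in \Z_+$, the feasible region of the \emph{$k$-opt relaxation} is
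\[
\F(k) = \{(x,y) \in \S \mid d^2y \leq d^2\bar y \text{ for all }
\bar y \in \P_2(x) \cap Y \text{ with } \|\bar y-y\|_1 \leq k\}.
\]
Thus $\S=\F(0) \supseteq \F(1) \supseteq \dots \supseteq \F$. Substituting
$\bar y=y+w$, the definition reads
\begin{equation}\label{eq:kopt}\tag{$k$-OPT}
\F(k) = \{z \in \S \mid \text{no } w \in \W^k \text{ is feasible at } z\}.
\end{equation}
Here $\bar y$ is subject only to the follower's constraints, as in the value
function formulation and Proposition~2 of \citet{BatRal25}. Their displayed
reaction sets also require $\bar y \in \P_1(x)$. The two readings agree when
$G^1=0$, and we return to the difference in Example~\ref{ex:conventions}.

\begin{example}\label{ex:running}
As a running example, let $x,y \in \Z_+$, let the leader have no constraints,
and let the follower minimize $y$ subject to $2x-2 \leq y \leq 2$. Then
\[
\S = (\{0,1\} \times \{0,1,2\}) \cup \{(2,2)\}, \qquad
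\F(k) = \{(0,0),(1,0),(2,2)\} \quad \text{for all } k \geq 1.
\]
\end{example}

\section{Valid Inequalities from Short Directions}\label{sec:valid}

In this section, we define the cuts, prove the main result, and examine its
limits.

\subsection{Improving Direction Intersection Cuts}

For an ID $w$, let $h^w(x,y) = \sigma(x,y+w)+\mathbf{1}$. The convex set of
\citet{Fis17,Fis18} is
\begin{equation}\tag{IDIC}
\Cid{w} = \{z \in \R^n \mid h^w(z) \geq 0\}.
\end{equation}
Since $\S \neq \emptyset$, any constant entry of $h^w$ is at least $1$. The
interior of $\Cid{w}$ therefore consists of the points at which all entries of
$h^w$ are positive.

\begin{definition}\label{def:kidic}
A \emph{$k$-IDIC} with direction $w \in \W^k$ is an IC generated by $\Cid{w}$
and a simplicial cone that contains $\F(k)$ and has its vertex in
$\inter(\Cid{w})$.
\end{definition}

\subsection{Separation and $k$-optimality}

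The idea behind the separation argument is as follows. Take a hyperplane
separating $\hat z$ from $\F(k)$, and let all generators of the cone but one be
parallel to it. Aim the remaining generator at the point of the hyperplane with
$z_2=\dots=z_n=-(k+1)$. The cone is then wide enough to contain $\F(k)$.
Moreover, this generator leaves $\Cid{w}$ no later than it meets the hyperplane,
so the cut removes no point of the cone beyond the hyperplane.

\begin{theorem}\label{thm:main}
For every $k \in \Z_+$:
\begin{itemize}
\item[$(1)$] every $k$-IDIC with a regular direction is valid for $\F(k)$; and
\item[$(2)$] every $\hat z \in \S \setminus \clconv(\F(k))$ violates a $k$-IDIC
that is valid for $\F(k)$.
\end{itemize}
\end{theorem}

\begin{proof}
$(1)$ Let the cut have direction $w$ and vertex $\hat z$, and let
$z=(x,y) \in \F(k)$. By~\eqref{eq:kopt}, some entry $\sigma_i(x,y+w)$ is
negative. By regularity and Assumption~\ref{as:slack}, it is an integer, so
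$h^w_i(z) \leq 0$. The affine function $\ell = h^w_i/h^w_i(\hat z)$ equals $1$
at $\hat z$ and is nonnegative on $\Cid{w}$, so its slope along $v^j$ is at
least $-1/\lambda_j$. As all $s_j(z) \geq 0$, we get
\[
0 \geq \ell(z) \geq 1-\sum_{j=1}^n \frac{s_j(z)}{\lambda_j}.
\]

$(2)$ By~\eqref{eq:kopt}, some $w \in \W^k$ is feasible at $\hat z$, so
$\hat z \in \inter(\Cid{w})$. Take an inequality $az \geq \beta$ that is valid
for $\F(k)$ and violated by $\hat z$. Since $\F(k) \subseteq \R^n_+$, we may
increase $a_1$ slightly and so assume $a_1 \neq 0$. Put
\begin{equation}\label{eq:cone}\tag{CONE}
s_1(z) = \frac{az-a\hat z}{\beta-a\hat z}, \qquad
s_j(z) = z_j-\hat z_j+(\hat z_j+k+1)\,s_1(z) \quad (2 \leq j \leq n).
\end{equation}
As $a_1 \neq 0$, the only common zero of these functions is $\hat z$. On $\F(k)$
we have $s_1 \geq 1$, and hence $s_j \geq z_j+k+1>0$ for $j \geq 2$. So their
cone contains $\F(k)$ and yields a $k$-IDIC violated by $\hat z$.

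At the point $\hat z+v^1$ we have $s_1=1$ and $s_n=0$, so $z_n=-(k+1)$. The last
entry $z_n+w_{n_2}+1$ of $h^w$ is therefore nonpositive there, which gives
$\lambda_1 \leq 1$. On $\F(k)$, the first term of~\eqref{eq:ic} is thus at least
$1$ and the others are nonnegative. Hence the cut is valid.
\end{proof}

\begin{example}
In Example~\ref{ex:running}, take $k=1$, $\hat z=(1,2)$, $w=-1$ and the
inequality $x-y \geq 0$. Then $s_1=x-y+1$ and $s_2=4x-3y+2$, with generators
$v^1=(-3,-4)$ and $v^2=(1,1)$. From $h^w=(y-2x+2,\,4-y,\,y)$ we find
$\lambda_1=1/2$ and $\lambda_2=2$. The cut is $8x-7y \geq -4$, which holds on
$\F(1)$ and fails at $\hat z$.
\end{example}

The convex hull characterization follows at once. Let $\Pi^k$ be the set of
points satisfying all $k$-IDICs that are valid for $\F(k)$.

\begin{corollary}\label{cor:hull}
For every $k \in \Z_+$, we have $\S \cap \Pi^k = \S \cap \clconv(\F(k))$. If the
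follower is pure integer, then all $k$-IDICs are valid for $\F(k)$, and
\[
\conv(\S \cap \Pi^k) = \conv(\F(k)).
\]
If, in addition, $y$ and the linking variables are binary, then
$\S \cap \Pi^k=\F(k)$, so that {\rm (A)} and {\rm (B)} hold as written.
\end{corollary}

\begin{proof}
The set $\Pi^k$ is closed and convex and contains $\F(k)$. With part~(2), this
gives the first identity.

For a pure integer follower, part~(1) applies to all directions. Whether
$z \in \S$ belongs to $\F(k)$ depends only on the subvector $u(z)$ formed by $y$
and the linking variables. By Assumptions~\ref{as:bounded} and~\ref{as:linking},
$u$ takes finitely many values on the compact set $\S$. Hence $\F(k)$ is
compact, and so is its convex hull. Thus
$\F(k) \subseteq \S \cap \Pi^k \subseteq \conv(\F(k))$, which gives the second
identity.

In the binary case, let $z \in \S \cap \conv(\F(k))$. A binary vector is not a
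convex combination of other binary vectors, so $u(z)=u(z')$ for some
$z' \in \F(k)$. Hence $z \in \F(k)$.
\end{proof}

We add two remarks that connect these statements with the conventions of
\citet{BatRal25}.

\paragraph{Convex hulls in place of cuts.}
Their Corollary~1 intersects the sets
\[
\conv\bigl(\conv(\F(k) \cup \{\hat z\}) \setminus \inter(\Cid{w})\bigr),
\]
with $w \in \W^k$ feasible at $\hat z$, rather than half-spaces. For a pure
integer follower, each such set contains $\F(k)$, by the first step of the proof
of~(1). If $\hat z \notin \conv(\F(k))$, the set also satisfies the cut built
in~(2), since the rest of the proof of~(1) applies to any point of
$\V \setminus \inter(\Cid{w})$. The second identity of Corollary~\ref{cor:hull}
therefore holds for this intersection too, when $\hat z$ ranges over
$\S \setminus \F(k)$.

\paragraph{Rational coefficients.}
The cut in~(2) can be taken rational. Round $a$ up, $\beta$ down, and $w$ toward
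zero to nearby rational values, preserving $a_1 \neq 0$, $a\hat z<\beta$,
$w \in \W^k$ and $h^w(\hat z)>0$. The construction then yields a valid rational
cut at every rational vertex $z'$ near $\hat z$. The functions $s_j$, the
generators $v^j$, and the coefficients
\[
1/\lambda_j = \max\Bigl\{0,\ \max_i \bigl(1-h^w_i(z'+v^j)/h^w_i(z')\bigr)\Bigr\}
\]
depend continuously on $z'$. So $\hat z$ still violates the cut when $z'$ is
close enough to $\hat z$.

\subsection{Limits of the Theorem}

The remaining examples are not part of the proof. They show why the original
statement must be amended. Each satisfies all the standing assumptions of
\citet{BatRal25}, and uses values of $k$ in the range considered there.

\begin{example}[Points inside the hull]
In Example~\ref{ex:running}, the point $(1,1) \in \S \setminus \F(1)$ is the
midpoint of $(0,0)$ and $(2,2)$, both in $\F(1)$. All $1$-IDICs are valid here,
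so none cuts off $(1,1)$, and (B) fails.

The same instance shows why $\hat z$ ranged over all of $\S \setminus \F(k)$
above. The original corollary uses only $\hat z \in \F(k-1) \setminus \F(k)$.
For $k=2$ this set is empty, so the point $(0,2) \in \S \setminus \conv(\F(2))$
is not removed.
\end{example}

\begin{example}[Continuous follower variables]
Let the leader's constraints force $x=0$, and omit $x$ from the notation. The
follower maximizes $y_1$ over $\Z_+ \times \R_+^2$ subject to
$2y_1+2y_2+y_3=2$, written as two inequalities. Then $\S$ consists of
$y^*=(1,0,0)$ and the points $y(t)=(0,1-t,2t)$ for $0 \leq t \leq 1$. Since
$\|y^*-y(t)\|_1=2+t$,
\[
\F(2) = \S \setminus \{y(0)\}, \qquad \F(3)=\{y^*\}.
\]
The point $y(0)$ lies in $\clconv(\F(2))$ but not in $\conv(\F(2))$. The closure
in part~(2) therefore cannot be omitted.

Now let $w=y^*-y(1/3)=(1,-2/3,-2/3) \in \W^3$. Any simplicial cone with vertex
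$y(1/3)$ and $v^1=w$ contains $\F(3)$ and has $\lambda_1=3/2$. At $y^*$, the
left-hand side of~\eqref{eq:ic} is $2/3$. So (A) fails, and the word ``regular''
cannot be deleted from part~(1).
\end{example}

\begin{example}[Two conventions]\label{ex:conventions}
Again let the leader force $x=0$, and let all variables be integer.

First, suppose that the follower minimizes $y$ subject to $y \leq 2$, while the
leader requires $y \geq 1$. The direction $w=-1$, the vertex $(0,2)$ and the
generators $(1,0)$, $(0,-1)$ give the cut $y \leq 0$. If $\bar y$ had to satisfy
the leader's constraints in the definition of $\F(k)$, we would have
$\F(1)=\{(0,1)\}$, and (A) would fail. Part~(2) and its proof hold under either
reading, since in both every point of $\S \setminus \F(k)$ has a feasible
direction in $\W^k$.

Second, suppose that the follower maximizes $y_1+2y_2$ subject to
$y_1+y_2 \leq 1$. The cone $\{x \geq 0,\ y_1 \leq 0,\ y_2 \geq 0\}$ contains
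$\F=\{(0,0,1)\}$. With $w=(0,1)$, it gives the cut $y_2-y_1 \geq 1$, which
removes $(0,1,0) \in \F(1)$. The cone in Definition~\ref{def:kidic} must
therefore contain $\F(k)$, as it does in the proof of Battista and Ralphs, and
not merely $\F$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have shown that a point of $\S$ can be separated from $\F(k)$ by a $k$-IDIC
whenever it can be separated by any linear inequality. The proof uses only one
feasible improving direction and the nonnegativity of the variables. Integrality
enters the theorem only to guarantee that every admissible cone gives a valid
cut. Like the original argument, ours establishes existence and relies on the
freedom to choose the cone. It does not measure the strength of the cuts
obtained from the bases of a particular linear relaxation.

\end{document}
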